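# The Expected Diameter of Boolean Datasets of Every Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected diameter of a dataset is the average disagreement between two random hypotheses that fit it. Raviv, Jain and Bruck showed that, for uniformly distributed Boolean halfspaces in dimension $n$, it can be approximated within $\epsilon$ on almost all datasets with at least $n^{\Theta(1/\epsilon^2)}$ points. We remove the requirement on the number of points. For every size, a single polynomial-time algorithm attains any fixed accuracy on all but an exponentially small fraction of the separable datasets. The proof shows that counting consistent halfspaces and measuring the volume of their weight vectors lead to asymptotically the same expected diameter.

## I. Introduction

A dataset is informative when the hypotheses that fit it also agree on unseen points. Raviv, Jain and Bruck [1] turned this principle into a measure of data quality, the *expected diameter*. For Boolean halfspaces they advocate the uniform distribution on the consistent functions. Having no efficient sampler for it, they also study a substitute, in which a weight vector is drawn from the version space by volume.

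Their main theorem concerns the uniform distribution and distributions close to it. For constants $a,\lambda>0$ and $k=\Omega(n^{2a+2+\lambda})$ data points, a Fourier estimator has error $O(\mathrm{col}/\sqrt a)+o(1)$ on all but an exponentially small fraction of datasets. Here $\mathrm{col}\ge1$ measures how far the distribution is from uniform. Accuracy $\epsilon$ thus requires $n^{\Theta(1/\epsilon^2)}$ points and time.

**Our Contribution.** Our main result, Theorem 2 in Section V, strengthens this guarantee in three ways.

- It holds for **every** number of points $k$, still with an exponentially small exceptional fraction.
- The exponent of the running time does not depend on $\epsilon$.
- The parameter $\mathrm{col}$ may be exponentially large, rather than constant.

The algorithm is the one that [1] gives for the substitute distribution. What we prove is that it also answers the original question. Section IV establishes this under deterministic conditions on the dataset, and determines the number of consistent halfspaces at the exponential scale. Section V treats random datasets. The longer proofs are in the appendices.

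## II. Preliminaries

Let $Q=\{\pm1\}^n$. A *halfspace* is a function $h(x)=\mathrm{sign}(w\cdot x)$ on $Q$, where $w\cdot x\ne0$ throughout $Q$. A dataset is a sequence $(x_i,y_i)_{i=1}^k$ in $Q\times\{\pm1\}$. It is *separable* if the set $\mathcal H$ of halfspaces consistent with it is nonempty. Let $d(h,h')$ be the fraction of $Q$ on which $h$ and $h'$ differ.

**Definition 1.** For a distribution $P$ on $\mathcal H$, the *expected diameter* is $D(P)=\mathbb E_{h,h'\sim P}\,d(h,h')$. We put $\mathrm{col}(P)=|\mathcal H|\sum_hP(h)^2$, which is the parameter $c(\mathcal H)$ of [1].

Write $|\cdot|$ for the Euclidean norm and $\gamma$ for the standard Gaussian measure. Let $A$ have the unit rows $a_i=y_ix_i/\sqrt n$. Let $K=\{w:Aw\ge0\}$, and let $\gamma_K$ be $\gamma$ conditioned on $K$. The distribution $\mathcal H_{uni}$ is uniform on $\mathcal H$. The volume distribution $\mathcal H_{vol}$ is the law of $\mathrm{sign}(w\cdot x)$ for $w\sim\gamma_K$. Define
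$$b=\mathbb E_{\gamma_K}w,\qquad \Theta=\frac1\pi\arccos\frac{|b|^2}{n},\qquad N=\frac{2^{(n-1)^2}}{(n-1)!},\qquad r=n-\lceil\log^3n\rceil .$$
Since $K$ is a cone, $|w|^2$ has the law $\chi^2_n$ under $\gamma_K$, and so $|b|\le\sqrt n$.

The dataset has *margin* $\kappa$ if some $w^*$ with $|w^*|=\sqrt n$ satisfies $a_i\cdot w^*\ge\kappa$ for all $i$. A nonzero vector $w$, and a halfspace that it defines, are *$\tau$-regular* if $\|w\|_\infty\le\tau|w|$. A vector is *$m$-sparse* if it has at most $m$ nonzero entries. For $B\subseteq\mathbb R^n$, let $B^\rho$ be the set of points within distance $\rho\sqrt n$ of $B$.

Throughout, $n$ is large in terms of all fixed parameters. The abbreviation *w.e.p.* means with probability at least $1-e^{-cn}$, where $c>0$ depends only on those parameters.

### A. Why Linear Size?

The Vapnik–Chervonenkis bound [3], applied to symmetric differences of halfspaces, says the following. For $k\ge\max(n,8/\epsilon)$ uniform points, the probability that some two halfspaces at distance more than $\epsilon$ agree on all the points is at most
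$$2(2ek/n)^{2n}\,2^{-\epsilon k/2}.\tag{1}$$
This is below $e^{-n}$ when $k\ge C(\epsilon)n$. Hence in the range covered by [1], the expected diameter is typically $o(1)$. The substantial case is $k=O(n)$, where the diameter need not be small and (1) does not determine it.

### B. Previous Work

The average diameter also appears in active learning [2]. The volume side of our comparison is the spherical perceptron of Gardner [4], which is well understood for random data [5], [6]. These works weight a function by volume and do not address $\mathcal H_{uni}$.

On the counting side, Kahn, Komlós and Szemerédi [7] determined the total number of halfspaces up to a factor $e^{O(n)}$. Xie [8] recently proved that it is asymptotic to $2N$. Nguyen and Vu [9] showed that the normal to random sign vectors has approximately Gaussian coordinates. These results correspond to the empty dataset. A dataset of linear size typically retains an exponentially small fraction of all halfspaces, and this fraction could lie entirely within their exceptional sets. We know of no earlier approximation guarantee for $D(\mathcal H_{uni})$ in this range.

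Several of our tools adapt known ideas. Lemma 1 uses the Gaussian packing proof of the dual Sudakov inequality. Lemma 2 is a form of the classical encoding of a cell by an optimal point. Lemma 3 is the broken-circuit form of Zaslavsky's theorem [11], and averaging such a count over orderings appears in [12]. Lemma 4 is a smoothed Kac–Rice estimate, and Lemma 6 uses a standard compressed sensing argument. Lattice indices are used to control cube vertices in a span in [8]. The treatment of large primes in Lemma 10 follows the idea of Ekedahl's sieve; see also [10].

### C. Mathematical Background

*Sign sums (Sections IV and V).* Let $x$ be uniform on $Q$, and let $u,u'$ be unit vectors.

**(F1)** The distribution function of $u\cdot x$ is within $\|u\|_\infty$ of the standard normal one (Berry–Esseen). Also $\Pr(u\cdot x\le-1/2)\ge1/12$ (Paley–Zygmund).

**(F2)** The probability that $u\cdot x$ and $u'\cdot x$ have opposite signs is $\frac1\pi\arccos(u\cdot u')+o(1)$, uniformly as $\|u\|_\infty,\|u'\|_\infty\to0$ (bivariate central limit theorem).

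*Gaussian measure (Section III).* Marginals of log-concave functions are log-concave (Prékopa). Put $R_t=\{z:\|Az\|_\infty\le t\}$ and $\Psi(t)=\Pr(|\mathcal N(0,1)|\le t)$. Šidák's inequality and the symmetry of $R_t$ give:

**(F3)** $\gamma(R_t+z)\ge e^{-|z|^2/2}\Psi(t)^k$.

*Random sign matrices (Sections IV and V).* Let $X$ be a uniform $l\times n$ sign matrix and $M=X/\sqrt n$.

**(F4)** [13, Thm. 1.1, Prop. 2.3] For fixed $\alpha,\zeta>0$, the following hold w.e.p. If $l\le\alpha n$, then $\|M\|\le C(\alpha)$. If $l\le(1-\zeta)n$, then $|M^T\lambda|\ge c(\zeta)|\lambda|$ for all $\lambda$. If $l\le n$, the rows are linearly independent.

**(F5)** [13, Lem. 2.6] There is an absolute $c_0>0$ such that for $l=r$, with probability at least $1-e^{-3c_0n}$, no unit vector of $\ker X$ is within $c_0$ of a $c_0n$-sparse vector.

**(F6)** [14, Lem. 2.2] For a subspace $V$ of codimension $j\ge4$, we have $\Pr(|\mathrm{dist}(x,V)-\sqrt j|\ge t+2)\le4e^{-t^2/16}$.

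**(F7)** Let $l=n$. Outside probability $e^{-\omega(n)}$, the empirical law of the singular values of $M$ lies in any fixed weak neighbourhood of $\pi^{-1}\sqrt{4-s^2}\,ds$ on $[0,2]$ (Marchenko–Pastur and [15]). Their mean square is $1$, and $\log s^2$ has limiting integral $-1$. Hence, outside probability $e^{-\omega(n)}$, at most $\xi n$ of them are below a fixed $\xi$. Likewise $\det(M^TM+\xi^2I)\le e^{-(1-\rho)n}$ if $\xi$ is small in terms of $\rho$. Deleting rows only decreases this determinant.

*Siegel's lemma (Appendix B).* A system of $m$ homogeneous linear equations in $m'\ge2m$ unknowns, with integer coefficients bounded by $T\ge1$, has a nonzero integer solution bounded by $m'T$.

## III. Basic Relations

We first record how the measure of $K$ responds to translation and enlargement. Lemmas 1–4 are proved in Appendix A.

**Lemma 1.** For a separable dataset:

1. $\gamma(K-z)\le e^{b\cdot z}\gamma(K)$ for all $z$. Equivalently, $\mathbb E_{\gamma_K}e^{z\cdot(w-b)}\le e^{|z|^2/2}$.
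2. If the margin is $\kappa$, then $\gamma(K)\ge e^{-t^2n/2}\Psi(t\kappa)^k$ for all $t>0$.
3. If also $k\le\alpha n$, and $\rho$ is small in terms of $\alpha,\kappa,\eta$, then $\gamma(K^\rho-z)\le e^{\eta n+b\cdot z}\gamma(K)$ for all $z$.

The next two lemmas concern any list $x_1,\dots,x_m$ of nonzero vectors. A *pattern* is a vector $y=(\mathrm{sign}(w\cdot x_i))_i$ with no zero entry.

**Lemma 2.** Fix $g\ne0$. The patterns $y$ can be encoded injectively by pairs $(s,S)$, with $s=\pm1$ and $S\subseteq[m]$, so that the following hold. The vectors $(x_i)_{i\in S}$ are linearly independent. The projection $v$ of $sg$ onto their orthogonal complement is nonzero. Moreover,
$$y_i\,x_i\cdot v\ge0\ \text{ for all }i,\qquad v-sg=\sum_{i\in S}\lambda_iy_ix_i\ \text{ with }\lambda_i\ge0 .$$

Apply this to one vertex from each antipodal pair of $Q$. Each $h\in\mathcal H$ receives a nonzero vector $v_h\in K$, and $h(x)=\mathrm{sign}(v_h\cdot x)$ whenever $v_h\cdot x\neq0$.

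The number of sets $S$ of size $l$ with a given property is at most $2^{(n-1)l}/l!$ times the probability that $l$ random vertices have it. These factors increase in $l$ with ratio at least $2^{n-1}/n$, and equal $N$ at $l=n-1$. Thus, if $X$ is a uniform $r\times n$ sign matrix, then for every set $B$,
$$\#\{h:\text{a positive multiple of }v_h\text{ lies in }B\}\le N\big(4\Pr(\ker X\cap B\ne\emptyset)+e^{-\omega(n)}\big).\tag{2}$$
The last term accounts for the sets with $|S|<r$.

**Lemma 3.** Let $U$ be nonempty, open and convex. Call $(i_1,\dots,i_l)$, with $l\ge0$, *admissible* if $x_{i_1},\dots,x_{i_l}$ are linearly independent, their orthogonal complement meets $U$, and each $i_j$ is the least index of a vector in $\mathrm{span}(x_{i_1},\dots,x_{i_j})$. The number of patterns realized in $U$ equals the number of admissible sequences.

List $Q$ in a random order, and write $V_l=\mathrm{span}(x_1,\dots,x_l)$ for a linearly independent tuple of vertices. The probability that every $x_l$ comes first in $Q\cap V_l$ is $\prod_l|Q\cap V_l|^{-1}$. Hence
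$$|\mathcal H|\ge\sum_{(x_1,\dots,x_{n-1})}\ \prod_{l=1}^{n-1}\frac1{|Q\cap V_l|},\tag{3}$$
where the sum is over the linearly independent tuples in $Q$ for which $V_{n-1}^\perp$ meets the interior of $K$.

## IV. Volume Approximation of the Uniform Distribution

To use (2), we compare the kernel of $X$ with Gaussian measure. The comparison includes a penalty for a few large coordinates.

**Lemma 4.** There is an absolute $c_1>0$ with the following property. Fix $\eta,\rho>0$, let $\beta$ be small in terms of them, and fix $m$. Let $v$ be supported on a set $J$ of at most $m$ coordinates. Suppose that every $u\in B$ satisfies $n\le|u|^2\le n+m$, $\|u\|_\infty\le\beta\sqrt n$, and $|u_j|\le1$ for $j\in J$. Then
$$\Pr\big(\ker X\cap(v+B)\ne\emptyset\big)\le e^{\eta n-c_1\min(n,|v|^2)}\gamma(B^\rho)+e^{-\omega(n)} .$$

The matching lower bound is derived from (3) in Appendix B.

**Lemma 5** (The Counting Lemma). Fix $\alpha,\kappa,\eta>0$, and let $\delta$ be small in terms of them. If $k\le\alpha n$, the margin is $\kappa$, and $\|b\|_\infty\le\delta\sqrt n$, then $|\mathcal H|\ge e^{-\eta n}N\gamma(K)$.

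The two bounds give a comparison that assumes no randomness in the data.

**Theorem 1.** For all $\alpha,\kappa,\epsilon>0$ there are $\delta,c>0$ with the following property. Suppose that $k\le\alpha n$ and:

- **(A1)** the dataset has margin $\kappa$;
- **(A2)** $\|b\|_\infty\le\delta\sqrt n$;
- **(A3)** either $\gamma(K)\ge e^{-c_0n}$, or $|w-u|\ge\kappa|w|$ for all $w\in K$ and all $(1/\delta)$-sparse $u$.

Then $|d(h,h')-\Theta|\le\epsilon$ for all but an $e^{-cn}$ fraction of the pairs in $\mathcal H^2$. Furthermore,
$$|D(\mathcal H_{vol})-\Theta|\le\epsilon,\qquad e^{-\epsilon n}\le\frac{|\mathcal H|}{N\gamma(K)}\le e^{\epsilon n}.$$

*Proof.* We may assume $\kappa\le\min(c_0,1)$. Choose $\zeta$ small in terms of $\epsilon$, and $\eta$ small in terms of $\zeta$. Take $\rho\le\zeta/2$ from Lemma 1 and $\beta\le\zeta$ from Lemma 4. Put $m=\lceil(\beta\kappa)^{-2}\rceil$, and take $\delta\le\min(1/m,\eta\kappa/(2\sqrt m))$ from Lemma 5. Then $|\mathcal H|\ge e^{-\eta n}N\gamma(K)$. Since $\gamma(K)\ge e^{-O(n)}$, all terms $Ne^{-\omega(n)}$ are negligible.

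Let $J$ be the set of coordinates of $v_h$ that exceed $\beta\kappa|v_h|$ in absolute value, so that $|J|\le m$. Call the remaining part of $v_h$ its *tail*. Discard $h$ if the tail has norm below $\kappa|v_h|$. Under the second alternative of (A3), nothing is discarded. Under the first, (2) and (F5) show that at most $5Ne^{-3c_0n}\le e^{-c_0n}|\mathcal H|$ hypotheses are.

For each remaining $h$, let $w_h$ be the positive multiple of $v_h$ whose tail has norm $\sqrt n$. Write $w_h=v+u$, where $v$ is the restriction of $w_h$ to $J$, rounded to integers. Then $u$ meets the conditions of Lemma 4. Also $|v|\le2\sqrt n/\kappa$, so (A2) gives $|b\cdot v|\le\eta n$.

There are only $n^{O(1)}$ pairs $(J,v)$. Fix one, and let $B$ be the set of vectors $u$ that occur with it. Since $B^\rho\subseteq K^\rho-v$, inequality (2) and Lemmas 1 and 4 bound the number of corresponding hypotheses by
$$5N\gamma(K)\,e^{3\eta n-c_1\min(n,|v|^2)} .$$
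Summing over $(J,v)$ proves the upper bound on $|\mathcal H|$. It also shows that $|v|\le\zeta\sqrt n$ for all but an exponentially small fraction of $\mathcal H$.

Now fix a unit vector $\theta$, and keep in $B$ only those $u$ with $\theta\cdot(u-b)\ge\zeta\sqrt n$. Put $z=\zeta\sqrt n\,\theta/2$. On $B^\rho$ we have $z\cdot(u-b)\ge|z|^2$, so
$$\gamma(B^\rho)\le e^{-z\cdot b-|z|^2}\int_{K^\rho-v}e^{z\cdot u}\,d\gamma(u)=e^{-z\cdot b-|z|^2/2}\,\gamma(K^\rho-v-z)\le e^{2\eta n-\zeta^2n/8}\gamma(K).$$
By (2) and Lemma 4, these hypotheses also form an exponentially small fraction. The same holds for $-\theta$. Thus, uniformly in $\theta$, all but an exponentially small fraction of $h\in\mathcal H$ satisfy
$$|w_h|=(1+O(\zeta))\sqrt n,\qquad\|w_h\|_\infty=O(\zeta\sqrt n),\qquad|\theta\cdot(w_h-b)|=O(\zeta\sqrt n),\tag{4}$$
with absolute implied constants.

Apply (4) to $h'$ with $\theta$ parallel to $b$, and then to $h$ with $\theta$ parallel to $w_{h'}$. For all but an exponentially small fraction of pairs, this gives $w_h\cdot w_{h'}=|b|^2+O(\zeta n)$. By (F1) and (F2), such pairs have $|d(h,h')-\Theta|\le\epsilon/2$.

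Finally, Lemma 1(1) shows that $w\sim\gamma_K$ satisfies (4) with probability $1-o(1)$. The same argument therefore applies to $\mathcal H_{vol}$. ∎

Under these conditions $\Theta$ is bounded away from zero in terms of $\alpha$ and $\kappa$. Indeed, $\mathbb E_{\gamma_K}|w-b|^2=n-|b|^2$ and $\gamma(K)\ge e^{-O(n)}$, while a ball of radius $\xi\sqrt n$ has Gaussian measure at most $(\sqrt e\,\xi)^n$.

## V. Expected Diameter of Random Data

Call a dataset *$c_*$-stable* if $|A^T\lambda|\ge c_*|\lambda|$ for all $\lambda\ge0$. In the next three lemmas, which are proved in Appendix C, the points are independent and uniform, and $k\le\alpha n$.

**Lemma 6.** For all $\alpha,\zeta>0$ there are $\tau_0,c_*>0$ with the following property. Fix $S\subseteq[k]$ with $|S|\le(1-\zeta)n$, and let $v$ be independent of the points outside $S$. Then w.e.p., if $v$ is $\tau_0$-regular, every labelling with $Av\ge0$ is $c_*$-stable.

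**Lemma 7.** For all $\alpha,c_*>0$ there is $\kappa>0$ such that, for every $\delta>0$, the following holds with some $\tau>0$. Label the points by independent fair signs, or by a fixed $\tau$-regular halfspace. Then w.e.p., if the dataset is $c_*$-stable, it satisfies (A1)–(A3).

For encodings with $|S|$ close to $n$, we bound the diameter directly.

**Lemma 8.** Let $\zeta$ be small in terms of $\alpha,\epsilon$, and let $k\ge3n/2$. Let $g$ be an independent standard Gaussian vector, and fix $(s,S)$ with $(1-\zeta)n<|S|<n$. Then w.e.p., for every labelling that satisfies the conclusions of Lemma 2 with this pair, any two consistent hypotheses are within distance $\epsilon$.

These lemmas lead to the main result.

**Theorem 2.** For every $\epsilon>0$ there are $c,\tau,C>0$ such that the following holds for all large $n$ and **every** $k\ge0$. The statement
$$|D(P)-D(\mathcal H_{vol})|\le\epsilon\quad\text{for all }P\text{ with }\mathrm{col}(P)\le e^{cn},\text{ including }P=\mathcal H_{uni},$$
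is true:

- **(a)** for all but an $e^{-cn}$ fraction of the separable datasets of size $k$;
- **(b)** for all but an $e^{-cn}$ fraction of the point sequences, when labelled by any fixed $\tau$-regular halfspace;
- **(c)** if $k\ge Cn$, for all but an $e^{-cn}$ fraction of the point sequences, under all their separable labellings.

On these datasets, a randomized algorithm estimates $D(P)$ within $2\epsilon$, with probability at least $1-\eta$, in time $\mathrm{poly}(n,k,1/\epsilon,\log(1/\eta))$.

*Proof.* The statement holds if any two consistent hypotheses are within distance $\epsilon$. It also holds under the conclusion of Theorem 1 with accuracy $\epsilon/3$. Indeed, by Cauchy–Schwarz, a fraction $f$ of $\mathcal H^2$ has $P\otimes P$-measure at most $\mathrm{col}(P)\sqrt f$.

Part (c) follows from (1). Part (b) follows from (c) when $k\ge Cn$. For smaller $k$, use Lemma 6 with $S=\emptyset$, then Lemma 7 and Theorem 1.

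For (a), let $W=\sum_{l<n}\binom kl$. Fix a set $S$ of fewer than $n$ indices.

Suppose first that $k\le n^2$. By (F4), with probability at least $1/2$ the points of $S$ are linearly independent and span no other data point. In that case $S$, listed in decreasing order, is admissible in Lemma 3 with $U=\mathbb R^n$. So the expected number of separable labellings is at least $W/2$. By Lemma 2 the number never exceeds $2W$. Hence (c) implies (a) for $Cn\le k\le n^2$. For $k>n^2$, every point sequence has between $1$ and $2W\le2(ek/n)^n$ separable labellings, and (1) remains below $e^{-n}$ after multiplication by $2W$. This proves (a) for all $k\ge Cn$.

Now let $k\le Cn$. Take $\zeta\le0.1$ from Lemma 8, and encode the labellings by Lemma 2 with an independent Gaussian $g$. Each of the $2W$ pairs $(s,S)$ encodes at most one labelling. At the cost of an exponentially small fraction of separable datasets, we may therefore ignore an exponentially small fraction of the pairs. We may likewise assume, for each pair, any event that holds for it w.e.p.

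Call $S$ *large* if $|S|>(1-\zeta)n$, and *small* otherwise. For $k<3n/2$ the large sets are an exponentially small fraction of $W$, by Hoeffding's inequality. For $k>2n$ the small sets are, since $\binom kl/\binom k{l+1}\le(l+1)/n$ for $l<n$. Large sets with $k\ge3n/2$ are covered by Lemma 8.

It remains to treat small $S$ with $k\le2n$. Here the vector $v$ of Lemma 2 is standard Gaussian in a subspace of dimension at least $\zeta n$, so it is $\tau_0$-regular w.e.p. It is also independent of the points outside $S$. By Lemma 6 we may assume that the encoded dataset is $c_*$-stable. Since $W\ge2^k/4$, at least one eighth of all datasets are separable. Lemma 7 with fair signs thus shows that only an exponentially small fraction of the separable datasets are stable and violate (A1)–(A3). Theorem 1 completes (a).

To estimate $D(\mathcal H_{vol})$, use the direct algorithm of [1]. Draw two almost uniform points of $K\cap\{|w|\le1\}$, compare their halfspaces at a random vertex, and average $O(\epsilon^{-2}\log(2/\eta))$ independent trials. This body contains a ball of radius $2^{-\mathrm{poly}(n)}$, which linear programming finds. It can therefore be sampled in polynomial time [16]. ∎

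By (4) for the empty dataset, all but an exponentially small fraction of halfspaces are $\tau$-regular, so part (b) covers almost every target. We make no claim for a fixed irregular target, such as a single coordinate, when $k<Cn$.

## Appendix A. Omitted Proofs

*Proof of Lemma 1.* The function $z\mapsto\log\gamma(K-z)$ is concave, with gradient $b$ at the origin. This gives part 1. Part 2 follows from $tw^*+R_{t\kappa}\subseteq K$ and (F3).

For part 3, put $t=\rho^{1/4}$. Choose a maximal family of points $z_j$ in the ball of radius $\rho\sqrt n$ such that the sets $z_j+R_t$ are disjoint. Scale these sets by $\rho^{-1/2}$ and apply (F3). The family has size at most $e^{\rho n/2}\Psi(\rho^{-1/4})^{-k}\le e^{\eta n/2}$.

By maximality, the sets $z_j+R_{2t}$ cover the ball. Also $R_{2t}\subseteq K-(2t/\kappa)w^*$ and $K+K=K$. Hence $K^\rho$ is covered by $e^{\eta n/2}$ translates of $K$, each by a vector of norm at most $\eta\sqrt n/2$. Apply part 1 to each, using $|b|\le\sqrt n$. ∎

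*Proof of Lemma 2.* For each pattern $y$, choose a sign $s$ and a realizing vector $w_y$ with $|sg-w_y|<|g|$. This is possible because the realizing vectors form an open cone. For small generic $t\in\mathbb R^m$, the polyhedron $\{w:y_i(x_i\cdot w-t_i)\ge0\ \forall i\}$ contains $w_y$. Let $v_t$ be its point nearest to $sg$, and let $S$ index the constraints tight at $v_t$.

Optimality gives $v_t-sg=\sum_{i\in S}\lambda_iy_ix_i$ with $\lambda_i\ge0$. Genericity makes these $x_i$ linearly independent and all the $\lambda_i$ nonzero. Now $(s,S)$ determines $v_t$, as the projection of $sg$ onto an affine subspace. In turn, $v_t$ determines $y_i$ for $i\notin S$, and the signs of the coefficients determine $y_i$ for $i\in S$. So the encoding is injective.

Let $t\to0$ along a sequence on which the encoding is constant. The limit $v$ has the stated properties. It is nonzero because $|sg-v|\le|sg-w_y|<|g|$. ∎

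*Proof of Lemma 3.* Insert the hyperplanes $x_i^\perp$ in order. Initially there is one region, matching the empty sequence. A hyperplane adds regions only if it is new and meets $U$. It then adds as many regions as the earlier hyperplanes cut out of $U\cap x_i^\perp$. By induction on the dimension, this is the number of admissible sequences with $i_1=i$. ∎

*Proof of Lemma 4.* We may decrease $\rho$, so assume it is small in terms of $\eta$. Let $M=X/\sqrt n$. By (F7), choose $\xi\le1$ so that $\det(M^TM+\xi^2I)\le e^{-(1-\rho)n}$ outside probability $e^{-\omega(n)}$. Put $\sigma=\xi\rho/2$, and let $\beta\le\rho\sigma$.

Let $R=\{z:|z|<\rho\sqrt n,\ \|z\|_\infty<\log n\}$. A centred Gaussian vector with covariance $\sigma^2(M^TM+\xi^2I)^{-1}\preceq\rho^2I/4$ lies in $R$ with probability at least $1/2$. Thus, if the determinant bound holds and $\ker X$ meets $v+B$, then
$$\int_{B+R}e^{-|M(v+u)|^2/2\sigma^2}du\ \ge\ \int_Re^{-|Mz|^2/2\sigma^2}dz\ \ge\ \tfrac12(2\pi\sigma^2)^{n/2}e^{(1-\rho)n/2}.\tag{5}$$
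The left side has expectation $\int_{B+R}(\sigma q(u))^rdu$, where $q(u)=\sigma^{-1}\mathbb E_xe^{-(x\cdot(v+u))^2/2n\sigma^2}$.

Put $T=x\cdot v/\sqrt n$. Given $x_J$, the distribution function of $x\cdot u/\sqrt n$ is within $O(\beta)$ of a centred normal one of variance $1+O(\rho)$. Integrating against it, and using both parts of (F1), we get
$$q(u)\le(1+O(\rho))\,\mathbb Ee^{-T^2/4}+O(\beta/\sigma)\le\exp\big(O(\rho)-2c_1\min(1,|v|^2/n)\big).$$
The Gaussian density on $B+R$ is $(2\pi e)^{-n/2}e^{O(\rho n)}$, and $\sigma^{r-n}=e^{o(n)}$. Markov's inequality applied to (5) finishes the proof. ∎

## Appendix B. Proof of the Counting Lemma

It suffices to prove $|\mathcal H|\ge e^{-o(n)}N\gamma(K)$ along every sequence of datasets with fixed $\alpha,\kappa$ and $\|b\|_\infty=o(\sqrt n)$. We construct many tuples for (3). The first $r$ vertices are drawn almost orthogonal to a point of $K$, and the rest are chosen one at a time. In this appendix, $x_1,x_2,\dots$ denote these vertices rather than data points.

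Put $\sigma=n^{-2}$. Given $w$, let $Z=\mathbb E_xe^{-(w\cdot x)^2/2\sigma^2}$. Let $\mu$ have density $e^{-(w\cdot x)^2/2\sigma^2}/Z$ relative to the uniform distribution on $Q$. The *bits* of $x$ are the numbers $(1-x_j)/2$.

**Lemma 9.** There are a constant $a>0$ and a set $G$ of Lebesgue measure at least $(2\pi e)^{n/2}e^{-o(n)}\gamma(K)$ such that the following hold uniformly for $w\in G$. The ball of radius $1/\log n$ about $w$ lies in $K$. We have $|w|^2\sim n$ and $\|w\|_\infty=o(\sqrt n)$, and $a\le|w_j|\le2$ for at least $n/2$ indices. Moreover:

- **(M1)** $Z\sim\sigma/\sqrt n$, so $\mu$ has density at most $n^3$.
- **(M2)** For distinct coordinates $i,j$, we have $|\mathbb E_\mu x_ix_j|\le(1+o(1))|w_iw_j|/n$.
- **(M3)** Over any field, a nonzero affine function of at most $n/4$ bits vanishes with $\mu$-probability at most $1/2+o(1)$.

*Proof.* By Lemma 1(1), at least half of $\gamma_K$ lies on vectors with $\big||w|-\sqrt n\big|\le\log n$ and $\|w-b\|_\infty\le\log n$. Translate this set by $w^*/(\kappa\log n)$. This provides the ball and preserves both norm estimates. The Gaussian density on both sets is $(2\pi e)^{-n/2}e^{o(n)}$.

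Delete the vectors with more than $n/5$ coordinates in $(-a,a)$. They have Gaussian measure at most $2^na^{n/5}$. At most $(1+o(1))n/4$ coordinates exceed $2$ in absolute value, so the surviving vectors have $a\le|w_j|\le2$ for at least $n/2$ indices.

Also delete $w$ if, for some $t\in[1/2,n^3]$, more than $n/2$ indices have $|\sin tw_j|<a$. For each fixed $t\ge1/2$, we have $\gamma(|\sin tw_j|<2a)=O(a)$. A grid of spacing $1/n$ thus bounds the deleted measure by $n^{O(1)}2^nO(a)^{n/2}$. Since $\gamma(K)\ge e^{-O(n)}$, both deletions are negligible for small $a$. Let $G$ be the remaining set.

For $|J|\le n/4$, put $F_J(t)=\prod_{j\notin J}\cos tw_j$. Our conditions give
$$|F_J(t)|\le e^{-a^2n\min(t^2,1)/8}\qquad(|t|\le n^3).$$
For $|J|\le2$ we also have $F_J(t/\sqrt n)\to e^{-t^2/2}$. Use the identity
$$e^{-s^2/2\sigma^2}=\frac{\sigma}{\sqrt{2\pi}}\int e^{its-\sigma^2t^2/2}dt,$$
in which $|t|>n^3$ contributes $O(e^{-n^2/2})$. Dominated convergence gives (M1). It also gives (M2), because $|\mathbb E\,x_ix_je^{itw\cdot x}|\le t^2|w_iw_j||F_{\{i,j\}}(t)|$.

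The marginal density of $x_J$ under $\mu$ is $\psi(w_J\cdot x_J)$, where
$$\psi(s)=\frac{\sigma}{Z\sqrt{2\pi}}\int e^{its-\sigma^2t^2/2}F_J(t)\,dt .$$
Here $|\psi'|=O(n^{-1/2})$, so flipping one bit changes this density by $o(1)$. The zero set of a nonconstant affine function is disjoint from its image under a suitable flip. This proves (M3). ∎

Let $\Lambda=2\mathbb Z^n+\mathbb Z(1,\dots,1)$ be the lattice generated by $Q$. Let $L_l$ be the lattice generated by $x_1,\dots,x_l$, and put $\ell_i=\mathrm{dist}(x_i,V_{i-1})$. If $\ell_i^2\ge(n-i+1)/4$ for all $i\le l$, then
$$\text{each translate of }L_l\text{ has at most }e^{O(R)}\text{ points of norm at most }R\quad(R\ge1).\tag{6}$$
To see this, let $\vartheta(t)=\sum_{j\in\mathbb Z}e^{-tj^2}$. By Poisson summation, shifting $\mathbb Z$ cannot increase this sum. Sum $e^{-|v|^2/R}$ over the translate in Gram–Schmidt coordinates. The result is at most
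$$\prod_i\vartheta(\ell_i^2/R)\le\exp\Big(4R\int_0^\infty\log\vartheta(t)\,dt\Big)=e^{O(R)},$$
and (6) follows.

Put $m_0=\lfloor n/\log^2n\rfloor$.

**Lemma 10.** Let $w\in G$, and draw $x_1,\dots,x_r$ independently from $\mu$. With probability $1-o(1)$:

- **(P1)** $\ell_i\ge(1-o(1))\sqrt{n-i+1}$ for all $i\le r$, and $\mathrm{dist}(w,V_r^\perp)\le n^{-1/2}$.
- **(P2)** $L_l=\Lambda\cap V_l$ and $Q\cap V_l=\{\pm x_1,\dots,\pm x_l\}$ for all $l\le r$.
- **(P3)** For every prime $p$, every nonzero homomorphism $\Lambda\to\mathbb F_p$ that vanishes on $L_r$ is nonzero on more than $m_0$ of the vectors $2e_j$.
- **(P4)** $\|v\|_1\ge n^{1/5}|v|$ for all $v\in V_r^\perp$.

*Proof.* By (M1), an event of uniform probability $n^{-\omega(1)}$ for one vertex also has $\mu$-probability $n^{-\omega(1)}$.

*(P1).* Fact (F6) with $t=\log n$ gives the first assertion. It also shows that each vertex is at distance at least $1$ from the span of the other $r-1$. With probability $1-o(1)$, all $|w\cdot x_i|$ are at most $\sigma\log n$. Expanding the projection of $w$ onto $V_r$ in the dual basis bounds its norm by $n\sigma\log n$.

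*(P2).* We use induction on $l$, maintaining also that nonzero vectors of $L_l$ have norm at least $\sqrt n/4$. It suffices to show that a uniform next vertex $x$ fails with probability $n^{-\omega(1)}$.

The lattice equality can fail only if $x\in L_l+p\Lambda$ for some prime $p$. The vectors $2e_j$ span a subspace of codimension at most one in $\Lambda/(L_l+p\Lambda)\cong\mathbb F_p^{n-l}$. So each single prime contributes probability at most $2^{1-(n-l)}$.

Choose $l$ columns $I$ on which $x_1,\dots,x_l$ have a nonzero minor $\Delta$. At most $n^2$ primes divide $2\Delta$, and the preceding bound covers them. For the other primes, condition on $x_I$. For $j\notin I$, the minor of $(x_1,\dots,x_l,x)$ on $I\cup\{j\}$ takes one of two values $c_j\pm\Delta$, according to the $j$th coordinate of $x$. These values have size at most $n!$. The prime $p$ must divide all these minors, and this determines $x$. At most one $x$ makes all the minors zero. Otherwise $p$ is one of at most $2n^3$ primes that divide a nonzero number $c_j\pm\Delta$. The total probability is $n^{O(1)}2^{-(n-l)}=n^{-\omega(1)}$.

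Any other failure produces a vector $cx+v$, with $c\in\mathbb Z\setminus\{0\}$ and $v\in L_l$, that has norm below $\sqrt n/4$ or lies in $Q\setminus\{\pm x\}$. Given the distance bound in (P1), we have $|c|\le\sqrt n/\ell_{l+1}=o(\sqrt n)$, and hence $|v|=o(n)$. By (6), there are $e^{o(n)}$ such pairs $(c,v)$. Each has probability $e^{-\Omega(n)}$, for the following reasons.

- The coordinates of $cx+v$ are independent, and each has absolute value at least $1$ with probability at least $1/2$. This handles the short vectors.
- If $|c|\ge2$, then $cx+v\in Q$ determines $x$.
- If $|c|=1$, then $cx+v\in Q\setminus\{\pm x\}$ forces $v$ to be a nonzero vector in $\{0,\pm2\}^n$. It determines $x$ on the support of $v$, which has size at least $n/64$ by induction.

*(P3).* A violating homomorphism is a nonzero affine function of the bits in a set $J$ of size $m_0$. The $r\times(m_0+1)$ matrix whose rows consist of a $1$ and these bits then lacks full column rank modulo $p$. Fix $J$ and a field. By (M3), each row raises a deficient rank with probability at least $1/3$, so deficiency has probability $e^{-\Omega(n)}$. Take a union bound over $J$, over $\mathbb Q$, and over the primes $p\le(m_0+1)!$. These are $e^{o(n)}$ cases. A larger prime cannot divide a nonzero minor.

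*(P4).* By Hoeffding's inequality, all entries of $r^{-1}\sum_ix_ix_i^T$ are within $n^{-1/2}\log n$ of their means. Suppose that a unit vector $v\in V_r^\perp$ has $\|v\|_1<n^{1/5}$. Then (M2) gives
$$0\ge1-\frac{1+o(1)}n\Big(\sum_j|v_jw_j|\Big)^2-o(1).$$
The indices with $|w_j|\le2$ contribute at most $2n^{1/5}$ to the sum. By Cauchy–Schwarz, the others contribute at most $\sqrt{(1-a^2/2+o(1))n}$. This is a contradiction. ∎

The sieve used for (P2) is too weak for the last vertices. There we allow the lattice index to grow, and bound its growth with an auxiliary polynomial.

**Lemma 11.** Let $r\le l\le n-2$. Let $x_1,\dots,x_l\in Q$ be linearly independent, with the first $r$ satisfying (P3). Let $J\subseteq[n]$ omit at most $m_0/4$ indices. Then any $x\in Q$ can be changed in at most $n^{0.07}$ coordinates of $J$ to give a vertex $x_{l+1}\notin V_l$ with
$$[\Lambda\cap V_{l+1}:L_{l+1}]\le e^{n^{0.999}}\,[\Lambda\cap V_l:L_l].$$

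*Proof.* Cramer's rule gives linearly independent homomorphisms $\phi_1,\phi_2:\Lambda\to\mathbb Z$ that vanish on $\Lambda\cap V_l$ and are bounded by $n!$ on $Q$. After division by an integer, $\phi_1$ is onto. Write $\phi=(\phi_1,\phi_2)$. If $\phi(x_{l+1})\neq0$, then $x_{l+1}\notin V_l$, and the ratio of the two indices divides both entries of $\phi(x_{l+1})$. We therefore seek a nonzero value of $\phi$ with a small greatest common divisor.

Two facts follow from (P3). First, for each prime $p$, at least $m_0/2$ indices $j\in J$ have $p\nmid\phi_1(2e_j)$. Second, any $n-m_0$ of the vectors $\phi(2e_j)$ span $\mathbb Q^2$. Otherwise a nonzero combination of $\phi_1,\phi_2$, scaled to be onto and reduced modulo $2$, would violate (P3).

Flip each coordinate of $x$ in $J$ independently with probability $\nu=n^{-0.94}$, and let $u$ be the displacement. Let $q$ be a prime power. Fourier inversion and Hölder's inequality, applied to the coefficients that are units modulo $q$, give for every residue $z$
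$$\Pr(\phi_1(u)\equiv z\bmod q)\le\frac1q\sum_{t\bmod q}e^{-\nu(m_0/2)\sin^2(\pi t/q)}\le\frac1q+n^{-0.02}.\tag{7}$$

Take $m=\lceil n^{0.004}\rceil$ independent displacements $u_1,\dots,u_m$. With probability $1-o(1)$, each has support at most $2n^{0.06}$, and the values $\phi_1(u_i)$ are distinct. The latter follows from (7) with $q$ large.

For $i<j<t$, put $g_{ijt}=\gcd(\phi_1(u_i-u_j),\phi_1(u_i-u_t))$. Condition on $u_i,u_j$ with $T=\phi_1(u_i-u_j)\ne0$. Since $|T|\le2\cdot n!$, inequality (7) gives
$$\mathbb E\log g_{ijt}\le\sum_{p^f\mid T,\ f\ge1}(p^{-f}+n^{-0.02})\log p=O(n^{0.98}\log n).$$
Here the terms $p^{-f}\log p$ total $O(\log^2n)$, as one sees by splitting at $p^f=n$. We can thus fix displacements with the above properties and with $\sum\log g_{ijt}=o(n)$.

There are at least $2m$ monomials in two variables of degree at most $2\lceil\sqrt m\rceil$. Siegel's lemma gives a nonzero integer polynomial $F$ of at most this degree, with coefficients bounded by $e^{O(\sqrt m\,n\log n)}$, such that $F(-\phi(u_i))=0$ for all $i$.

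Next we find a nearby vertex at which $F\circ\phi$ is nonzero. Choose $\deg F$ distinct coordinates in $J$, outside the supports of the $u_i$, one at a time. Flipping coordinate $j$ moves $\phi(x)$ by $\pm\phi(2e_j)$. At every stage the available directions span $\mathbb Q^2$. So we can choose the coordinates such that each successive finite difference of $F$ lowers the degree by exactly one. The last difference is a nonzero constant. Hence flipping some subset of these coordinates gives a vertex $x^*$ with $F(\phi(x^*))\ne0$.

Let $g_i$ be the greatest common divisor of the entries of $\phi(x^*+u_i)$. Since $\phi(x^*)\equiv-\phi(u_i)\pmod{g_i}$, the number $g_i$ divides $F(\phi(x^*))$. In particular $g_i\ne0$. Also $\gcd(g_i,g_j,g_t)$ divides $g_{ijt}$. Count each prime power using the inequality $f\le2+\binom f3$, where $f$ is the number of $g_i$ that it divides. This gives
$$\sum_i\log g_i\le2\log|F(\phi(x^*))|+\sum_{i<j<t}\log g_{ijt}=O(\sqrt m\,n\log n).$$
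Some $i$ therefore has $\log g_i\le n^{0.999}$. Take $x_{l+1}=x^*+u_i$. ∎

*Proof of Lemma 5.* Call an $r\times n$ sign matrix $X$ *good for $w$* if its rows satisfy (P1)–(P4). By Lemma 10, for $w\in G$,
$$\sum_{X\text{ good for }w}e^{-|Xw|^2/2\sigma^2}\ge\tfrac12(2^nZ)^r=e^{-o(n)}\,2^{nr}(\sigma/\sqrt n)^r .$$
Integrate over $G$. By (P1), a single good matrix contributes at most
$$(4\sqrt n)^{n-r}(2\pi\sigma^2)^{r/2}\Big/\prod_i\ell_i\ \le\ e^{o(n)}(2\pi\sigma^2)^{r/2}(e/n)^{n/2}.$$
Hence at least $e^{-o(n)}2^{nr}\gamma(K)$ matrices are good for some $w\in G$.

Fix such a matrix and its $w$. We extend it one vertex at a time, keeping a vector $w'\in V_l^\perp$ with $|w'-w|\le n^{-1/2}+(l-r)n^{-0.06}$. This distance is $o(1/\log n)$, so $w'$ stays in the interior of $K$.

Let $l\le n-2$, and take a unit vector $\theta\in V_l^\perp$ orthogonal to $w'$. By (P4), $\|\theta-tw'\|_1\ge n^{1/5}$ for all $t$. Duality gives $z\in[-1,1]^n$ with $z\cdot w'=0$ and $z\cdot\theta\ge n^{1/5}$. Draw $x\in Q$ with independent coordinates and mean $n^{-0.05}z$. Every vertex has probability at most $2^{-n}e^{n^{0.95}}$.

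At least $n/4$ indices satisfy both $a\le|w_j|\le2$ and $|\theta_j|\le2/\sqrt n$. With probability at least $1/2$, we have $|x\cdot w'|\le3\sqrt n$ and $x\cdot\theta\ge n^{0.15}-3$, and these indices include $n/10$ terms of each sign in the sum $x\cdot w'$. Flipping $O(\sqrt n)$ of them makes $|x\cdot w'|\le3$ and changes $x\cdot\theta$ by $O(1)$.

Now apply Lemma 11 with $J=\{j:|w'_j|\le\log^2n\}$. The resulting vertex satisfies
$$|x_{l+1}\cdot w'|\le n^{0.08},\qquad x_{l+1}\cdot\theta\ge n^{0.14}.$$
Thus $\ell_{l+1}\ge n^{0.14}$, and moving $w'$ by at most $n^{-0.06}$ along $\theta$ puts it in $V_{l+1}^\perp$. Only $O(\sqrt n)$ coordinates were changed, so there are at least $2^ne^{-n^{0.96}}$ distinct choices of $x_{l+1}$.

After $n-1-r\le\log^3n$ steps, we have at least $e^{-o(n)}2^{n(n-1)}\gamma(K)$ tuples in the sum (3). For $l\le r$ they satisfy $|Q\cap V_l|=2l$. For $l>r$, Lemma 11 and (6) give $|Q\cap V_l|\le\exp(O(n^{0.999}\log^3n))$. Each tuple therefore contributes at least $e^{-o(n)}/(2^{n-1}(n-1)!)$, and $|\mathcal H|\ge e^{-o(n)}N\gamma(K)$. ∎

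## Appendix C. Random Data Lemmas

*Proof of Lemma 6.* By (F4) and a union bound, there is $c'>0$ such that w.e.p. $|A^T\lambda|\ge c'|\lambda|$ for all $\lambda$ supported on $S$ and at most $c'n$ further indices. This event and the norm $\|A\|$ do not depend on the labels.

For general $\lambda$, remove its entries in $S$ and its $\lfloor c'n\rfloor$ largest other entries. The remainder has norm at most $\|\lambda_{S^c}\|_1/\sqrt{c'n}$. Hence, for a constant $C_1$,
$$|\lambda|\le C_1\big(|A^T\lambda|+\|\lambda_{S^c}\|_1/\sqrt n\big).$$

Scale $v$ to norm $\sqrt n$, and let $I=\{i\notin S:|a_i\cdot v|<\tau_0\}$. For small $\tau_0$, (F1) and Hoeffding's inequality give $|I|\le n/(4C_1^2)$ w.e.p. For $\lambda\ge0$ we then have
$$\|\lambda_I\|_1\le\frac{\sqrt n\,|\lambda|}{2C_1},\qquad\|\lambda_{S^c\setminus I}\|_1\le\frac{\lambda\cdot Av}{\tau_0}\le\frac{\sqrt n\,|A^T\lambda|}{\tau_0}.$$
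Substitution gives $|\lambda|\le2C_1(1+1/\tau_0)|A^T\lambda|$. ∎

The remaining proofs share one observation. Fix $m$, and take $\Omega(n)$ independent random vertices $x$ whose marginals on any $m$ coordinates have density at least $3/4$. W.e.p., every sign pattern on every $m$ coordinates has frequency at least $2^{-m-1}$. By (F1), it follows that
$$\text{for every }m\text{-sparse }u,\text{ at least }1/24\text{ of these vertices satisfy }x\cdot u\le-|u|/2.\tag{8}$$

*Proof of Lemma 7.* The vectors $y_ix_i$ are independent. They are uniform on $Q$, or on the half of $Q$ where the target is positive.

*(A1).* By the minimax theorem, the best margin is $\sqrt n\min|A^T\lambda|$ over probability vectors $\lambda$. Stability makes this at least $c_*/\sqrt\alpha$.

*(A3).* By Lemma 1(2) with $t^2=c_0$, the first alternative holds when $k\le\alpha_0n$, for some $\alpha_0(\alpha,c_*)>0$. Suppose $k>\alpha_0n$. By (F1), observation (8) applies to the $y_ix_i$ with $m=\lceil1/\delta\rceil$ when $\tau$ is small. For $w\in K$ and $m$-sparse $u$, it gives $\|A\|\,|w-u|\ge\sqrt{\alpha_0/96}\,|u|$. Together with (F4), this yields the second alternative with $\kappa$ independent of $\delta$.

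*(A2).* Fix $j$ and a small $\eta>0$. Let $z$ be column $j$ of $A$, let $A'$ be $A$ with this column set to zero, and let $K'=\{w:A'w\ge0\}$.

Given $A'$, the entries of $z$ are independent. Each is uniform on $\pm1/\sqrt n$, except in rows where flipping coordinate $j$ changes the target. By (F1), a row is exceptional with probability $O(\tau)$. For small $\tau$, w.e.p. at most $\eta^2n$ rows are exceptional. Hoeffding's inequality and Cauchy–Schwarz now show that any $\lambda$ determined by $A'$ satisfies $|\lambda\cdot z|\le2\eta|\lambda|$ w.e.p. If also $\lambda\ge0$ and the dataset is stable, then
$$|A'^T\lambda|\ge|A^T\lambda|-|\lambda\cdot z|\ge c_*|\lambda|/2.\tag{9}$$

If $K'$ has empty interior, Gordan's theorem supplies a nonzero $\lambda\ge0$ with $A'^T\lambda=0$, which (9) excludes. Otherwise, $\psi(y)=\log\gamma\{w:A'w+y\ge0\}$ is concave, nondecreasing, and finite near $0\in\mathbb R^k$. Let $\lambda\ge0$ be a supergradient at $0$. Since $\psi(A'u)=\log\gamma(K'-u)$, the vector $A'^T\lambda$ is the barycenter of $\gamma_{K'}$, and its norm is at most $\sqrt n$. By (9), $|\lambda\cdot z|\le4\eta\sqrt n/c_*$.

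Every $w\in K'$ with $|w_j|\le1$ is within distance $1$ of $K$. So Lemma 1(3) gives $\gamma(K')\le2e^{\eta n}\gamma(K)$. Given $w_j=t$, the Gaussian probability of $K$ is $e^{\psi(tz)}\le\gamma(K')e^{t\lambda\cdot z}$. The density of $w_j$ under $\gamma_K$ is therefore at most
$$\exp\big(\eta n+4\eta\sqrt n\,|t|/c_*-t^2/2\big).$$
For $\eta$ small in terms of $\delta$ and $c_*$, this implies $|b_j|\le\delta\sqrt n$. A union bound over $j$ finishes the proof. ∎

*Proof of Lemma 8.* Choose $t$ small in terms of $\alpha,\epsilon$, and let $\xi=\zeta^{1/8}$ be small in terms of $t$. Let $Y$ have the rows $x_i/\sqrt n$, $i\in S$. W.e.p. they are linearly independent and $|g|\le2\sqrt n$. Write $v-sg=Y^T\lambda$. Both $v$ and $\lambda$ are determined by $Y$ and $g$.

We first show that most entries of $\lambda$ are large. Let $I\subseteq S$ have size $l=\lfloor\zeta n\rfloor$, and let $\Pi$ project onto the orthogonal complement of the rows in $S\setminus I$. Its rank is at most $2\zeta n$. Given $Y$, the vector $\sum_{i\in I}\lambda_i\Pi x_i/\sqrt n$ is standard Gaussian in an $l$-dimensional space. By Hadamard's inequality, the density of $\lambda_I$ is at most $\prod_{i\in I}(|\Pi x_i|/\sqrt n)$. The mean of this product over the rows in $I$ is at most $(2\zeta)^{l/2}$.

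Hence the probability that the rows are linearly independent and $\|\lambda_I\|_\infty\le\xi^{-2}$ is at most $(3\xi^2)^l$. By counting such sets $I$, the probability that at least $\xi n$ entries are this small is at most
$$\binom nl(3\xi^2)^l\Big/\binom{\lceil\xi n\rceil}l\le(3e\xi)^l,$$
which is exponentially small.

For $w\in K$ with $|w|=\sqrt n$, the sign conditions of Lemma 2 give
$$\sum_{i\in S}|\lambda_i|\,|(Yw)_i|=(v-sg)\cdot w\le2n .$$
So w.e.p. every such $w$ belongs to
$$\mathcal W=\{w:|w|=\sqrt n,\text{ and at most }3\xi n\text{ entries of }Yw\text{ exceed }\xi\text{ in absolute value}\}.$$
The set $\mathcal W$ depends only on $Y$, and it contains $v$ scaled to norm $\sqrt n$. It has two further properties w.e.p.

First, it contains a $t^2\sqrt n$-net of size at most $e^{t^2n}$. By (F7) and interlacing, after any $3\xi n$ rows of $Y$ are deleted, at most $2\sqrt\xi\,n$ of the $n$ singular values, counting zeros, are below $\sqrt\xi$. Thus $\mathcal W$ lies within distance $\sqrt{\xi n}$ of a union of $\sum_{j\le3\xi n}\binom nj$ subspaces, each of dimension at most $2\sqrt\xi\,n$. The volumetric bound for nets in these subspaces proves the claim.

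Second, every $w\in\mathcal W$ satisfies
$$\Pr_x(|x\cdot w|\le t\sqrt n)=O(t),\tag{10}$$
with an absolute constant. Take $m=\lceil t^{-2}\rceil$, and let $u$ be $m$-sparse with $|u|\ge\sqrt n/2$. By (8), at least $n/100$ entries of $Y(w-u)$ exceed $1/8$ in absolute value. Since $\|Y\|=O(1)$, the vector $w$ is at distance $\Omega(\sqrt n)$ from every $m$-sparse vector. After its $m$ largest entries are removed, all entries are at most $t\sqrt n$ in absolute value. Conditioning on the removed coordinates and applying (F1) gives (10).

For a net point $w_0$, let
$$E(w_0)=\{x\in Q:(x\cdot v)(x\cdot w_0)<0,\ |x\cdot w_0|>t\sqrt n\}.$$
At least $n/2$ data points are independent of $Y$ and $g$. By Chernoff's bound and a union bound over the net, w.e.p. every $E(w_0)$ of density at least $t$ contains at least $tn/4$ data points.

Let $w\in K$ have norm $\sqrt n$, and let $w_0$ be a net point with $|w-w_0|\le t^2\sqrt n$. Each data point in $E(w_0)$ has $a_i\cdot(w-w_0)>t$. There are at most $\|A\|^2t^2n<tn/4$ such points, so $E(w_0)$ has density below $t$. Chebyshev's inequality gives $\Pr(|x\cdot(w-w_0)|>t\sqrt n)\le t^2$. Applying (10) to $w_0$ and to $v$, we conclude that $\mathrm{sign}(w\cdot x)=\mathrm{sign}(v\cdot x)$ outside an $O(t)$ fraction of $Q$. The triangle inequality completes the proof. ∎
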